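\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Aggregating partial rankings beyond Borda:\\ tight bounds for peer grading on bundle graphs of every girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In ordinal peer grading, every student ranks $k$ assignments, every assignment is ranked by $k$ students, and the partial rankings are merged into a global one. A bipartite bundle graph records who grades what. Caragiannis, Krimpas, and Voudouris proved that, with perfect graders, Borda misorders an expected fraction $\bigO(k^{-1/2})$ of the pairs on every bundle graph, and $\bigO(k^{-1})$ when the girth is at least $6$. We determine the best guarantee of this kind, over all aggregation rules, for every girth. It is asymptotic to $\frac{\sqrt{\pi}}{4}k^{-1/2}$, $\frac{\sqrt{\pi}}{4}k^{-1}$, and $\frac{\sqrt{\pi}}{4}k^{-3/2}$ for girth $4$, $6$, and $8$, and it is $\Theta(k^{-2})$ from girth $10$ on. Borda cannot achieve the last two bounds. A new efficient rule achieves all four, on every graph of the given girth and for any number of students. These results follow from a spectral bound that applies to all bundle graphs.
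\end{abstract}

\section{Introduction}\label{sec:intro}
An online course with tens of thousands of participants cannot have its essays and proofs marked by staff. \emph{Ordinal peer grading} passes this work to the participants. Each of them orders a bundle of $k$ assignments, each assignment appears in $k$ bundles, and an aggregation rule turns these short lists into a ranking of the whole class. The \emph{error} of the rule is the expected fraction of pairs that it orders differently from an underlying true ranking. Since $k$ measures the effort requested from a student, the central question is how fast the error can decrease with $k$.

Caragiannis, Krimpas, and Voudouris \cite{CKV15} studied this question when the assignments are placed at random on a fixed bipartite \emph{bundle graph} and the graders make no mistakes. Their main theorem bounds the error of the Borda count by $48\sqrt{2\pi}/\sqrt{k}$ on every bundle graph, and by $16\sqrt{3\pi}/k$ on every bundle graph of girth at least $6$. On experimental grounds, they conjectured that another rule has error $\bigO(k^{-2})$ on random bundle graphs. They later showed \cite{CKV16} that, in an infinite population, Borda is optimal among the rules that judge an assignment only by the $k$ positions it receives.

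Related questions arise in ranking from noisy pairwise comparisons, where the number $d$ of comparisons per item corresponds to $k(k-1)$. For a fixed comparison graph with randomly placed items, Pananjady et al.~\cite{PMM+17} bound the error of a Borda-type rule in terms of the degrees, which gives $\bigO(d^{-1/2})$ on regular graphs. They also show that the degrees alone cannot give more. When the compared pairs are drawn independently at random, Mao, Weed, and Rigollet \cite{MWR18} prove that the optimal error is $\Theta(1/d)$. Their efficient multistage algorithm comes within logarithmic factors of this, provided that $d$ is at least logarithmic in the number of items. Their upper bounds rely on the randomness of the pairs. Spectral bounds for fixed graphs are known in parametric models \cite{HOX14,SBB+16}, where the law of a comparison depends smoothly on a difference of qualities; perfect grading has no such smoothness.

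We stay in the setting of the main theorem of \cite{CKV15}, so that a guarantee has to hold for \emph{every} bundle graph of a given girth. We find the best such guarantee for all girths:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
girth at least & $4$ (all graphs) & $6$ & $8$ & $10,12,\dots$\\\hline
error bound of \cite{CKV15} & $48\sqrt{2\pi}\,k^{-1/2}$ & $16\sqrt{3\pi}\,k^{-1}$ & $16\sqrt{3\pi}\,k^{-1}$ & $16\sqrt{3\pi}\,k^{-1}$\\\hline
optimal bound & $\sim\frac{\sqrt\pi}{4}k^{-1/2}$ & $\sim\frac{\sqrt\pi}{4}k^{-1}$ & $\sim\frac{\sqrt\pi}{4}k^{-3/2}$ & $\Theta(k^{-2})$\\\hline
\end{tabular}
\end{center}
For large classes, no bundle graph allows error $o(k^{-2})$. So $10$ is exactly the girth at which all bundle graphs become optimal up to a constant factor. Borda, in contrast, has error of order $1/k$ however large the girth is.

The upper bounds are attained by a rule that we call \emph{calibrated Borda}, defined in Section~\ref{sec:prelim}. It borrows from \cite{MWR18} the idea of refining scores in stages with fresh data for each stage. As our graph is fixed, we split the assignments rather than the comparisons, and progress comes from a spectral contraction. In Section~\ref{sec:analysis}, we bound the error of the rule on an arbitrary bundle graph. Roughly, if a natural random walk on the $n$ assignments has $r$ eigenvalues close to $1$, then the leading term of the bound is $\frac{\sqrt\pi}{4}\sqrt{r/n}$, as if the class consisted of $r$ separately sorted groups. Section~\ref{sec:lower} contains the matching lower bounds, and Section~\ref{sec:discussion} lists some open problems.

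\section{Problem statement, terminology and notation}\label{sec:prelim}
Let $k\ge2$. Following \cite{CKV15}, an \emph{$(n,k)$-bundle graph} is a $k$-regular bipartite graph $G=(U,V,E)$ between a set $U$ of $n$ \emph{elements} and a set $V$ of $n$ \emph{bundles}. Because assignments are placed on $U$ at random, the ground truth is a uniformly random ranking of $U$. We generate it by drawing independent uniform \emph{values} $X_u\in[0,1]$ and ranking smaller values first. An aggregation rule sees $G$ and the \emph{profile}, which is the restriction of the ground truth to each bundle. It does not see the values. Its error is the expected fraction of the $\binom n2$ pairs on which its output disagrees with the ground truth. Constants in $\bigO(\cdot)$ are absolute unless stated otherwise, and $o(1)$ refers to $k\to\infty$, uniformly in $n$ and $G$.

Two distinct elements are \emph{neighbours} if they share a bundle. Let $d=k(k-1)$, let $B$ be the element--bundle incidence matrix, and put
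\[
M=\frac{BB^{\top}-kI}{d},\qquad \mu=\mu(G)=\max_{u,v}M_{uv}.
\]
For $u\neq v$, the number of bundles containing both is $dM_{uv}$. The matrix $M$ is symmetric and stochastic, its diagonal is zero, and its eigenvalues are at least $-1/(k-1)$. Also, $\max\{1/d,1/n\}\le\mu\le1/(k-1)$. We write $M_u$ for row $u$ of $M$, and similarly for other matrices. Norms without a subscript are Euclidean.

\emph{Borda} ranks the elements $w$ in increasing order of $\sum_uM_{wu}\one{X_u<X_w}$. This quantity estimates $X_w$, and it inherits the sampling error of the neighbours of $w$. Our rule is designed to remove that error. Suppose that some elements $u$ already hold approximate answers $y_u\in\{0,1\}$ to the question ``is $X_u<t$?''. Then $w$ can answer the question by comparing the number of its neighbours that precede it with the number that said yes. The sampling error occurs in both counts and cancels. To keep the answers from drifting together, we also push the fraction of yes answers towards $t$ over a much larger set than the neighbourhood.

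Formally, assume that $k\geq4$; for $k\le 3$ we simply use Borda. The parameters of \emph{calibrated Borda} are numbers $\beta\in(0,1/10]$ and $L\ge1$, and a \emph{filter} $f:[-1,1]\to[0,1]$ satisfying
\begin{equation}\label{eq:filter}
1-L(1-x)\le f(x)\le Lx^2 .
\end{equation}
The main example is $f(x)=x^2$ with $L=2$. Set
\[
\gamma=\beta^7/L,\qquad \theta=1-\gamma/48,\qquad \alpha_j=\beta(1-\theta)\theta^j,
\]
and let $J$ be the least integer with $\theta^{3J}\le\mu^2$.

The rule maintains a set $R\subseteq U$ of remaining elements and an \emph{answer} $y_u(t)\in\{0,1\}$ for each $u\in R$ and each $t\in\{1/d,2/d,\dots,1\}$. A \emph{round} with rate $\alpha$ and gain $\kappa$ has three steps.
\begin{enumerate}
\item Let $\phi$ be the product of the numbers $1-\alpha'$ over the rates $\alpha'$ of the preceding rounds. Define the $R\times R$ matrices $A$ and $Q$ by
\[
D_u=\max\Big\{\phi,\sum_{v\in R}M_{uv}\Big\},\qquad A_{uv}=\frac{M_{uv}}{\sqrt{D_uD_v}},\qquad Q=f(A).
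\]
Here $f$ acts on the eigenvalues of $A$, which lie in $[-1,1]$ by Lemma~\ref{lem:matrices}.
\item Put each element of $R$ in a sample $S$ independently with probability $\alpha$.
\item For each \emph{survivor} $w\in R\setminus S$ and each $t$, set the new answer $y_w(t)$ to $1$ if and only if
\begin{equation}\label{eq:update}
\sum_{u\in S}A_{wu}\one{X_u<X_w}<\sum_{u\in S}A_{wu}\,y_u(t)-\kappa\sum_{u\in S}Q_{wu}\big(y_u(t)-t\big).
\end{equation}
Then replace $R$ by $R\setminus S$.
\end{enumerate}
The left side of \eqref{eq:update} involves only neighbours of $w$, so it can be read from the profile.

A \emph{run} starts afresh with $R=U$, $\phi=1$, and all answers $0$. It draws $i\in\{0,\dots,J\}$ with probability proportional to $\theta^{3i}$. It performs rounds with gain $\gamma$ and rates $\alpha_J,\alpha_{J-1},\dots,\alpha_{i+1}$, in this order, and then a \emph{final round} with gain $1$ and rate $1-\beta$. Each survivor $w$ of the final round receives the score
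\[
Y_w=\tfrac1d\,\big|\{t: y_w(t)=0\}\big|.
\]
Independent runs are repeated until every element has a score. Each element keeps its first score, and the output lists the elements by increasing score, with ties broken arbitrarily.

Since $\sum_j\alpha_j\le\beta$, we have $\phi\ge1-\beta$ in every round. Hence an element survives a run with probability at least $\beta(1-\beta)$, and the expected number of runs is $\bigO(\beta^{-1}\log n)$. For $f(x)=x^2$ and fixed $\beta$, sparse matrix--vector products therefore implement the rule with $\bigO(nk^4\log k\log n)$ arithmetic operations in expectation.

Our lower bounds will use small bundle graphs of prescribed girth. The following standard construction is a variant of Wenger's \cite{W91}. Let $p\ge k$ be a prime, let $T\subseteq\mathbb{F}_p$ have size $k$, and let $\ell\in\{2,3\}$. The elements of $G_\ell$ are the points of $T\times\mathbb{F}_p^{\ell-1}$. Its bundles are the traces on this set of the lines of $\mathbb{F}_p^\ell$ with a direction $(1,a,\dots,a^{\ell-1})$, $a\in T$. We also put $G_1=K_{k,k}$.

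\begin{lemma}\label{lem:construction}
For $\ell\in\{1,2,3\}$, the graph $G_\ell$ is a $(kp^{\ell-1},k)$-bundle graph of girth at least $2\ell+2$.
\end{lemma}
\begin{proof}
The case $\ell=1$ is clear. Otherwise, each line has one point with each first coordinate, and each point lies on one line in each direction, so the graph is $k$-regular. Two points lie on at most one line, which excludes $4$-cycles. A $6$-cycle would be a triangle of lines with three distinct, linearly dependent directions. For $\ell=3$ this is impossible, by the Vandermonde determinant.
\end{proof}

\section{Analysis of calibrated Borda}\label{sec:analysis}
Our main result is the following. Theorem~\ref{thm:lower} will show that it is tight.

\begin{theorem}\label{thm:main}
With $f(x)=x^2$ and a suitable $\beta$, the error of calibrated Borda on any $(n,k)$-bundle graph of girth at least $g$ is at most
\[
\Big(\frac{\sqrt\pi}{4}+o(1)\Big)\,k^{-(g-2)/4}\quad\text{for }g\in\{4,6,8\},\qquad\text{and}\qquad \bigO(k^{-2})\quad\text{for }g\ge10 .
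\]
\end{theorem}

We derive it from a statement about all bundle graphs. Define
\[
\rho(G)=\sqrt{\tr(M^4)/n},
\]
and let $r_\delta(G)$ be the number of eigenvalues of $M$ that exceed $1-\delta$. The latter is a threshold rank, a notion used by Arora, Barak, and Steurer \cite{ABS15}.

\begin{theorem}\label{thm:spectral}
Let $\varepsilon,\delta\in(0,1/2]$. For each of the following two bounds, there is a choice of parameters for which the error of calibrated Borda satisfies it on every $(n,k)$-bundle graph $G$:
\begin{align*}
\text{\rm(a)}\qquad&\Big(\frac{\sqrt\pi}{4}+\varepsilon\Big)\rho(G)+\varepsilon^{-\bigO(1)}\mu(G),\\
\text{\rm(b)}\qquad&\Big(\frac{\sqrt\pi}{4}+\varepsilon\Big)\sqrt{\frac{r_\delta(G)}{n}}+(\varepsilon\delta)^{-\bigO(1)}\mu(G).
\end{align*}
For {\rm(a)}, the filter is $f(x)=x^2$.
\end{theorem}

The girth enters only through the next lemma.

\begin{lemma}\label{lem:girth}
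Every bundle graph has $\rho^2\le\mu\le1/(k-1)$. If the girth is at least $6$, then $\mu=1/d$. If it is at least $8$, then $\rho^2\le(k+1)/d^2$. If it is at least $10$, then $\rho^2\le3/d^2$.
\end{lemma}
\begin{proof}
We have $(M^4)_{uu}=\sum_v(M^2)_{uv}^2$, where the numbers $(M^2)_{uv}$ are at most $\mu$ and sum to $1$. This gives the first claim. Without $4$-cycles, all nonzero entries of $M$ equal $1/d$. Then $(M^2)_{uu}=1/d$, and $d^2(M^2)_{uv}$ is the number of elements that are neighbours of both $u$ and $v$.

Let the girth be at least $8$ and let $u\ne v$. If $u$ and $v$ share a bundle, their common neighbours are its $k-2$ other members, since any further one would close a $6$-cycle. If they do not, each bundle of $u$ contains at most one neighbour of $v$, since two would close a cycle of length at most $6$. Thus $(M^2)_{uv}\le k/d^2$, and $(M^4)_{uu}\le1/d^2+k/d^2$.

If the girth is at least $10$, two elements are joined by at most one path of length $4$. So two elements that share no bundle have at most one common neighbour. Separating $u$, its $d$ neighbours, and the other elements gives $(M^4)_{uu}\le 1/d^2+d(k-2)^2/d^4+1/d^2\le3/d^2$.
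\end{proof}

We need two probabilistic tools. The first is the mean central limit theorem, in the form given by Goldstein \cite[Theorem 1.1]{G10}.

\begin{lemma}[Mean central limit theorem]\label{lem:clt}
Let $\zeta_1,\dots,\zeta_m$ be independent with mean zero and total variance $s^2>0$. For every $1$-Lipschitz function $h$, the expectations of $h$ at $\sum_i\zeta_i$ and at a centred normal variable of variance $s^2$ differ by at most $s^{-2}\sum_i\E|\zeta_i|^3$. In particular, if $|\zeta_i|\le b$ for all $i$, then $\E(\sum_i\zeta_i)_+\le s/\sqrt{2\pi}+b$.
\end{lemma}

The second is an oscillation bound of a familiar type for weighted empirical processes. Call a vector $a\in\mathbb{R}^U$ \emph{$b$-flat} if $\|a\|_\infty\le b$ and $\|a\|^2\le b$, and define
\[
W_a(x)=\sum_{u\in U}a_u\big(\one{X_u<x}-x\big),\qquad x\in[0,1].
\]

\begin{lemma}\label{lem:osc}
Fix a $b$-flat vector $a$, a point $t\in[0,1]$, and $\eta\in(0,1]$. The nonnegative random variable $Z=\sup_x\big(|W_a(x)-W_a(t)|-\eta|x-t|\big)$ satisfies $\E Z^2=\bigO(b^2/\eta^2)$.
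\end{lemma}
\begin{proof}
For $r\ge b$, let $H_r=\sup_{|x-t|\le r}|W_a(x)-W_a(t)|$. By symmetrization, at the cost of a factor $2^6$ in $\E H_r^6$, we may replace $W_a(x)-W_a(t)$ by $\sum_u\pm a_u(\one{X_u<x}-\one{X_u<t})$ with independent fair signs. Given the values, this expression runs through partial sums of independent symmetric variables as $x$ moves away from $t$ in either direction. The inequalities of Doob and Khintchine give
\[
\E H_r^6\le\bigO(1)\cdot\E\Big(\sum_ua_u^2\one{|X_u-t|\le r}\Big)^3=\bigO\big((br)^3+b^2(br)^2+b^4(br)\big)=\bigO\big((br)^3\big).
\]
Let $r_j=2^jb/\eta^2$. We split the range of $|x-t|$ at the points $r_j$ and use $(H-s)_+^2\le H^6/s^4$ to obtain
\[
\E Z^2\le\E H_{r_0}^2+\sum_{j\ge1}\frac{\E H_{r_j}^6}{(\eta r_{j-1})^4}=\bigO\Big(br_0+\sum_{j\ge1}\frac{b^3}{\eta^4r_j}\Big)=\bigO(b^2/\eta^2).\qedhere
\]
\end{proof}

Borda's estimate of $X_w$ is $X_w+W_{M_w}(X_w)$. We will show that our score is close to the same expression with $M_w$ replaced by, essentially, a row of $Q$. For $f(x)=x^2$, it is as if $w$ had been compared with all neighbours of its neighbours. The next lemma converts such an approximation into an error bound.

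\begin{lemma}\label{lem:scores}
Let $b\ge1/n$, and let $(c_w)_{w\in U}$ be a random family of $b$-flat vectors that is independent of the values. For arbitrary random scores $Y_w$, put
\[
\Delta_w=Y_w-X_w-W_{c_w}(X_w),\qquad \bar\Delta=\frac1n\sum_w\E|\Delta_w|,\qquad \bar c^{\,2}=\frac1n\sum_w\E\|c_w\|^2 .
\]
For every $\beta\in(0,1/10]$, ranking by increasing score has error at most
\[
\frac{\sqrt\pi}{4}\cdot\frac{\bar c}{1-3\beta}+\bigO\Big(\frac{\bar\Delta+b}{\beta}\Big).
\]
\end{lemma}
\begin{proof}
If $X_u<X_v$ and $Y_u\ge Y_v$, then at least one of the following holds:
\[
\text{(i)}\ \ X_v-X_u\le\max\{|\Delta_u|,|\Delta_v|\}/\beta,\qquad
\text{(ii)}\ \ W_{c_u}(X_u)-W_{c_v}(X_v)\ge(1-2\beta)(X_v-X_u).
\]

For (i), condition on $X_w$ and apply Lemma~\ref{lem:osc} with $t=X_w$, $\eta=1$, and weight $1/n$ on every other element. Simultaneously for all $r$, at most $n(4r+2Z)$ other values lie within $r$ of $X_w$, where $\E Z=\bigO(1/n)$. Taking $r=|\Delta_w|/\beta$ and summing over $w$ shows that (i) contributes $\bigO(\bar\Delta/\beta+1/n)$ to the error.

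For (ii), fix an ordered pair $u\ne v$, and condition on the vectors and on $X_u=t$. Let $a$ and $a'$ be $c_u$ and $c_v$ with coordinates $u$ and $v$ set to zero. Let $Z$ be given by Lemma~\ref{lem:osc} for $a'$, $t$, and $\eta=\beta$. Then $X_u<X_v$ and (ii) imply
\[
0<(1-3\beta)(X_v-t)\le W_{a-a'}(t)+Z+4b .
\]
The right side does not depend on $X_v$. Integrating over $X_v$ and applying Lemma~\ref{lem:clt}, we see that this event has probability at most
\[
\frac{\E\big(W_{a-a'}(t)\big)_++\E Z+4b}{1-3\beta}\le\frac{\sqrt{t(1-t)}\,\|c_u-c_v\|}{(1-3\beta)\sqrt{2\pi}}+\bigO(b/\beta).
\]
We have $\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$. Since $\sum_{u,v}\|c_u-c_v\|^2\le2n\sum_w\|c_w\|^2$, the average of $\E\|c_u-c_v\|$ over $u\ne v$ is at most $\sqrt{2n/(n-1)}\,\bar c=\sqrt2\,\bar c+\bigO(b)$. Each pair has two orders, and $2\cdot\frac\pi8\cdot\frac{\sqrt2}{\sqrt{2\pi}}=\frac{\sqrt\pi}{4}$. The lemma follows.
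\end{proof}

Taking $c_w=M_w$, $b=\mu$, and $\beta=\mu^{1/4}/10$ shows that Borda itself has error at most $\frac{\sqrt\pi}{4}\sqrt\mu+\bigO(\mu^{3/4})$. This already replaces both constants of \cite{CKV15} by $\frac{\sqrt\pi}{4}+o(1)$. We now turn to calibrated Borda, with $k\ge 4$, and begin with its matrices.

\begin{lemma}\label{lem:matrices}
In every round, the eigenvalues of $A$ lie in $[-1/2,1]$ and its entries lie in $[0,2\mu]$. Each row of $Q$ is $2L\mu$-flat, and $\|(A-\kappa Q)_u\|^2\le8L\mu$ for all $u\in R$. Moreover, for every $e\in\mathbb{R}^R$,
\begin{equation}\label{eq:contraction}
\|(A-\gamma Q)e\|^2\le\Big(1-\frac\gamma4\Big)\|e\|^2-\frac1{8L}\|(A-Q)e\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $x$ be supported on $R$. Then $x^\top Mx\le\sum_uD_ux_u^2$, because $2x_ux_v\le x_u^2+x_v^2$. Also, $x^\top Mx\ge-\|x\|^2/(k-1)\ge-\frac12\sum_uD_ux_u^2$, because $k\ge4$ and $D_u\ge\phi\ge0.9$. This locates the eigenvalues.

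From $A_{uv}\le M_{uv}/\phi$ we get $A_{uv}\le2\mu$ and $\|A_u\|^2\le2\mu$. Since $f(x)^2\le f(x)\le Lx^2$, we have $\|Q_u\|^2\le Q_{uu}\le L\|A_u\|^2\le2L\mu$. As $Q$ is positive semidefinite, $|Q_{uv}|\le\sqrt{Q_{uu}Q_{vv}}\le2L\mu$. The bound on the rows of $A-\kappa Q$ follows from $\kappa\le 1$.

Finally, let $x\in[-1/2,1]$ be an eigenvalue and put $z=x-\gamma f(x)$. By \eqref{eq:filter} and $\gamma L\le1/4$, we have $1+z\ge1/4$ and $1-z\ge\gamma+\frac34(1-x)$. Also, $|x-f(x)|\le\min\{3/2,L(1-x)\}$. Therefore
\[
1-z^2\ge\frac\gamma4+\frac3{16}(1-x)\ge\frac\gamma4+\frac{(x-f(x))^2}{8L},
\]
and \eqref{eq:contraction} follows by expanding $e$ in an eigenbasis of $A$.
\end{proof}

From now on, let $\eta=\gamma/64$, and let $\sigma\ge0$ be any number such that
\begin{equation}\label{eq:sigma}
\tr(Q^2)\le n\sigma^2\quad\text{for every matrix $Q$ that can occur in a round.}
\end{equation}
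The letter $K$ denotes a quantity bounded by $(L/\beta)^{\bigO(1)}$, which may change from line to line.

Fix $t$ and consider one run. The \emph{state} before a round consists of the earlier samples and the values of their members. Given the state, the values of the elements of $R$ are independent and uniform. Furthermore, each $u\in R$ has a threshold $\tau_u\in[0,1]$, determined by the state, such that
\[
y_u(t)=\one{X_u<\tau_u}\quad\text{almost surely}.
\]
Indeed, this holds initially with $\tau_u=0$. It is preserved because, once the new state is fixed, the right side of \eqref{eq:update} is fixed and the left side is a nondecreasing function of $X_w$. We track the vector $e=(\tau_u-t)_{u\in R}$.

In a round with rate $\alpha$ and gain $\kappa$, define $F_w(x)=\alpha^{-1}\sum_{u\in S}A_{wu}\one{X_u<x}$ and two vectors in $\mathbb{R}^R$,
\[
P=\frac1\alpha\sum_{u\in S}\big(y_u(t)-\one{X_u<t}\big)(A-\kappa Q)_u,\qquad
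N=\frac1\alpha\sum_{u\in S}\big(\one{X_u<t}-t\big)Q_u .
\]
The first propagates the old mistakes, and the second is the noise of the calibration. Condition \eqref{eq:update} is equivalent to
\begin{equation}\label{eq:update2}
F_w(X_w)-F_w(t)<P_w-\kappa N_w .
\end{equation}
Write $\E_*$ for expectation given the state. The contributions of different $u\in R$ to $(P,N)$ are conditionally independent, and $y_u(t)-\one{X_u<t}$ has mean $e_u$ and second moment $|e_u|$. By Lemma~\ref{lem:matrices}, the arithmetic--geometric mean inequality, and \eqref{eq:sigma},
\begin{align}
\E_*P&=(A-\kappa Q)e, & \E_*\|P-\E_*P\|^2&\le\frac{8L\mu}{\alpha}\|e\|_1\le\frac\eta2\|e\|^2+\frac{Kn\mu^2}{\alpha^2},\label{eq:P}\\
\E_*N&=0, & \E_*\|N\|^2&\le\frac{n\sigma^2}{4\alpha}.\label{eq:N}
\end{align}

Call a survivor $w$ \emph{good} if $|\alpha^{-1}\sum_{u\in S}A_{wu}-1|\le\eta$, and \emph{bad} otherwise. This depends only on the samples. For a good $w$, the vector of weights in $F_w$ is $(4\mu/\alpha)$-flat. Applying Lemma~\ref{lem:osc} conditionally on the samples, we obtain a variable $Z_w\ge0$ that does not depend on $X_w$ and satisfies
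\begin{equation}\label{eq:linear}
|F_w(x)-F_w(t)-(x-t)|\le2\eta|x-t|+Z_w\ \text{ for all }x,\qquad \E\big[Z_w^2\one{w\text{ good}}\big]\le\frac{K\mu^2}{\alpha^2}.
\end{equation}

\begin{lemma}\label{lem:bad}
Each $w\in U$ is a bad survivor of a given round with probability at most $K\mu^2/\alpha^2$.
\end{lemma}
\begin{proof}
The elements belong to $R$ independently with probability $\phi$. By Hoeffding's inequality, for each $u\in U$ the sum $\sum_{v\in R}M_{uv}$ is within $\eta/8$ of $\phi$, except with probability $2e^{-\eta^2/(32\mu)}$. We require this for $w$ and all its neighbours, which are at most $k^2\le4/\mu^2$ elements. Then, if $w\in R$, the row sum $\sum_{u\in R}A_{wu}$ lies between $\frac{\phi-\eta/8}{\phi+\eta/8}$ and $\frac{\phi+\eta/8}{\phi}$, hence within $\eta/2$ of $1$.

Given such an $R$, this row sum is the mean of $\alpha^{-1}\sum_{u\in S}A_{wu}$. The latter is a sum of independent terms in $[0,2\mu/\alpha]$ with variance at most $4\mu/\alpha$. By Bernstein's inequality, it deviates from its mean by more than $\eta/2$ with probability at most $2e^{-\alpha\eta^2/(40\mu)}$. Using $e^{-x}=\bigO(x^{-4})$ for the first bound and $e^{-x}=\bigO(x^{-2})$ for the second, we get a total of $\bigO\big(\mu^2/\eta^8+\mu^2/(\alpha^2\eta^4)\big)$.
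\end{proof}

The rounds before the final one use an expected fraction at most $\beta$ of the elements, so the thresholds that they produce may be off by much more than $\sigma$. The key point is that their errors lie almost entirely in directions that $A-Q$ suppresses. The random number of rounds allows us to prove this by a telescoping sum.

\begin{lemma}\label{lem:key}
In the final round of a run, $\frac1n\E\|P\|^2\le\bigO(\beta^6\sigma^2)+K\mu^2$.
\end{lemma}
\begin{proof}
Imagine that all the rounds with rates $\alpha_J,\dots,\alpha_0$ and gain $\gamma$ are performed. Let $E_j$ and $C_j$ be the values of $\frac1n\E\|e\|^2$ and $\frac1n\E\|(A-Q)e\|^2$ at the start of the round with rate $\alpha_j$. Let $E_{-1}$ be the value of the former after the last of these rounds.

Consider the round with rate $\alpha=\alpha_j$, and let $e'$ be the new error vector. If $w$ is good and $(1-2\eta)|X_w-t|>|P_w-\gamma N_w|+Z_w$, then \eqref{eq:update2} and \eqref{eq:linear} show that its new answer is $\one{X_w<t}$. Consequently,
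\[
(e'_w)^2\le\Big(\frac{|P_w-\gamma N_w|+Z_w}{1-2\eta}\Big)^2\le(1+7\eta)(P_w-\gamma N_w)^2+KZ_w^2 .
\]
If $w$ is bad, we use $|e'_w|\le1$ and Lemma~\ref{lem:bad}. By \eqref{eq:P} and \eqref{eq:N},
\[
\E_*\|P-\gamma N\|^2\le\|(A-\gamma Q)e\|^2+\eta\|e\|^2+\frac{n\gamma^2\sigma^2}{2\alpha}+\frac{Kn\mu^2}{\alpha^2}.
\]
Now apply \eqref{eq:contraction}. Since $(1+7\eta)(1-\gamma/4+\eta)\le1-\gamma/8\le\theta^3-\gamma/16$, we obtain
\[
\frac{\gamma E_j}{16}+\frac{C_j}{8L}\le\theta^3E_j-E_{j-1}+\frac{\gamma^2\sigma^2}{\alpha_j}+\frac{K\mu^2}{\alpha_j^2}.
\]
Multiply by $\theta^{3j}$ and sum over $j=0,\dots,J$. The first two terms on the right telescope to $\theta^{3J+3}E_J-E_{-1}\le\mu^2$. In addition,
\[
\sum_{j}\frac{\theta^{3j}}{\alpha_j}\le\frac{1}{\beta(1-\theta)^2}=\frac{48^2}{\beta\gamma^2},\qquad
\sum_{j}\frac{\theta^{3j}}{\alpha_j^2}\le\frac1{\beta^2(1-\theta)^3}\le K,\qquad
\sum_{j=0}^J\theta^{3j}\ge\frac{1-\mu^2}{3(1-\theta)}\ge\frac{12}{\gamma}.
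\]
So the random index $i$ of the run satisfies
\[
\E[\gamma E_i+C_i]\le\bigO(L\gamma\sigma^2/\beta)+K\mu^2=\bigO(\beta^6\sigma^2)+K\mu^2 .
\]
The final round takes the place of the round with rate $\alpha_i$, and it has the same $A$, $Q$, and $e$. By \eqref{eq:P} with $\kappa=1$ and $\alpha=1-\beta$, it has $\frac1n\E\|P\|^2\le\E[C_i+\gamma E_i]+K\mu^2$.
\end{proof}

We can now identify the scores and bound the error.

\begin{lemma}\label{lem:error}
Under \eqref{eq:sigma}, the error of calibrated Borda is at most $\big(\frac{\sqrt\pi}{4}+\bigO(\beta)\big)\sigma+K\mu$.
\end{lemma}
\begin{proof}
Consider the final round of one run. For a survivor $w$, let $c_w\in\mathbb{R}^U$ have coordinates $Q_{wu}/(1-\beta)$ for $u\in S$ and zero elsewhere. This vector is $4L\mu$-flat, it depends only on the random choices of the rule, and $N_w=W_{c_w}(t)$. Put $Y^*_w=X_w+W_{c_w}(X_w)$.

We first compare the final answer $y_w(t)$ of a good survivor with $\one{Y_w^*<t}$. These two bits indicate, respectively, whether
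\[
F_w(X_w)-F_w(t)-P_w+N_w\qquad\text{and}\qquad X_w-t+W_{c_w}(X_w)
\]
are negative. Let $Z'_w$ be given by Lemma~\ref{lem:osc} for $c_w$, $t$, and $\eta$. Both displayed numbers are within $2\eta|X_w-t|+|P_w|+Z_w+Z'_w$ of $X_w-t+N_w$. If the bits differ, then $|X_w-t+N_w|$ is at most this distance, and hence
\[
|X_w-t+N_w|\le2\big(2\eta|N_w|+|P_w|+Z_w+Z'_w\big).
\]
None of $N_w$, $P_w$, $Z_w$, $Z'_w$ depends on $X_w$. So, conditionally on everything but $X_w$, this event has probability at most twice its right side. Using the Cauchy--Schwarz inequality, \eqref{eq:N}, \eqref{eq:linear}, Lemmas~\ref{lem:bad} and~\ref{lem:key}, and $\eta\le\beta^3$, we get
\begin{equation}\label{eq:mismatch}
\frac1n\sum_w\Pr\big[w\text{ survives and }y_w(t)\ne\one{Y^*_w<t}\big]\le\bigO(\beta^3\sigma)+K\mu .
\end{equation}

Next, $|Y_w-Y_w^*|$ is at most the sum of three terms: the fraction of the $d$ points $t$ at which the two bits differ, the rounding error $1/d\le\mu$, and the distance from $Y_w^*$ to $[0,1]$. Given the samples and $X_w=x\in(0,1)$, the last term has expectation at most
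\[
\E\big(|W_{c_w}(x)|-\min\{x,1-x\}\big)_+\le\frac{x(1-x)\|c_w\|^2}{\min\{x,1-x\}}\le4L\mu .
\]
Averaging \eqref{eq:mismatch} over $t$ therefore gives the first of the inequalities
\begin{align*}
\frac1n\sum_w\E\big[|Y_w-Y^*_w|\,\one{w\text{ survives}}\big]&\le\bigO(\beta^3\sigma)+K\mu,\\
\frac1n\sum_w\E\big[\|c_w\|^2\,\one{w\text{ survives}}\big]&\le\frac{\beta\sigma^2}{(1-\beta)^2}.
\end{align*}
The second holds because $\|c_w\|\le\|Q_w\|/(1-\beta)$ and, given the state, each element of $R$ survives with probability $\beta$.

Survival depends only on the random choices of the rule and has probability at least $\beta(1-\beta)$. The choices in the first run that $w$ survives are independent of the values, and are distributed as those of a single run conditioned on the survival of $w$. Taking $Y_w$ and $c_w$ from that run, we can apply Lemma~\ref{lem:scores} with $b=4L\mu$, $\bar\Delta\le\bigO(\beta^2\sigma)+K\mu$, and $\bar c\le(1-\beta)^{-3/2}\sigma$. This gives the stated bound.
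\end{proof}

It remains to choose the filter.

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
If $k\le3$, then $\mu\ge1/6$ and both bounds are trivial. Let $k\ge4$, and let $c\le1/10$ be a sufficiently small positive absolute constant.

For (a), take $f(x)=x^2$, $L=2$, and $\beta=c\varepsilon$. Since $0\le A_{uv}\le M_{uv}/(1-\beta)$, we have $\tr(Q^2)=\tr(A^4)\le(1-\beta)^{-4}\tr(M^4)$. Apply Lemma~\ref{lem:error} with $\sigma=(1-\beta)^{-2}\rho(G)$.

For (b), take $f(x)=\one{x>1-\delta/2}$, $L=2/\delta$, and $\beta=c\min\{\varepsilon,\delta\}$. Then \eqref{eq:filter} holds and $Q$ is an orthogonal projection. For a nonzero vector $z$ in its range, put $x_u=z_u/\sqrt{D_u}$ on $R$ and $x_u=0$ elsewhere. Then
\[
x^\top Mx=z^\top Az>(1-\delta/2)\|z\|^2\ge(1-\delta/2)(1-\beta)\|x\|^2\ge(1-\delta)\|x\|^2 .
\]
By the Courant--Fischer theorem, $\tr(Q^2)=\operatorname{rank}Q\le r_\delta(G)$. Apply Lemma~\ref{lem:error} with $\sigma^2=r_\delta(G)/n$.
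\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $g\in\{4,6,8\}$, Lemma~\ref{lem:girth} gives $\rho\le(1+o(1))k^{-(g-2)/4}$ and $\mu=\bigO(k^{-1/2})\cdot k^{-(g-2)/4}$. Apply Theorem~\ref{thm:spectral}(a) with $\varepsilon=1/(2+\ln k)$. For $g\ge10$, both $\rho$ and $\mu$ are $\bigO(k^{-2})$, and we take $\varepsilon=1/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now show that no rule has a better guarantee, and that the rates for girth $8$ and above cannot be obtained by a finer analysis of Borda.

\begin{theorem}\label{thm:lower}
\mbox{}
\begin{enumerate}
\item[\rm(a)] For $g\in\{4,6,8\}$ and every $k$, there are $(n,k)$-bundle graphs of girth at least $g$, with $n$ arbitrarily large, on which every rule has error at least $\big(\frac{\sqrt\pi}{4}-o(1)\big)k^{-(g-2)/4}$.
\item[\rm(b)] On every $(n,k)$-bundle graph with $n\ge30k^2$, every rule has error at least $1/(30k^2)$.
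\item[\rm(c)] On every $(n,k)$-bundle graph of girth at least $6$ with $n\ge k^5$, Borda has error at least $\big(\frac{\sqrt\pi}{4}-o(1)\big)/k$.
\end{enumerate}
\end{theorem}

Part (a) uses disjoint copies of a small graph. Such graphs serve as hard instances in the experiments of \cite{CKV15}, and disjoint cliques do so in \cite{PMM+17}. Part (b) adapts the standard counting argument for approximate sorting; see Giesen, Schuberth, and Stojakovi\'c \cite{GSS09}. The constant in (a) and (c) comes from the following computation.

\begin{lemma}\label{lem:binomial}
Let $(X,H)$ and $(X',H')$ be independent copies of a pair in which $X$ is uniform on $[0,1]$ and, given $X$, the variable $H$ is binomial with parameters $s$ and $X$. Put $q_s=2\Pr[X<X',\,H>H']$. Any guess of the order of $X$ and $X'$ that is based on $(H,H')$ fails with probability at least $q_s$. Moreover, $\liminf_{s\to\infty}\sqrt s\,q_s\ge\sqrt\pi/4$.
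\end{lemma}
\begin{proof}
Given $H=i$ and $H'=j$ with $i>j$, the variables $X$ and $X'$ are independent, and the ratio of their densities is proportional to the increasing function $(x/(1-x))^{i-j}$. So $X<X'$ has conditional probability at most $1/2$, and the best guess is $X>X'$. By symmetry, this proves the first claim.

Given $X=t\in(0,1)$ and $X'=t+z/\sqrt s$, the variable $(H-H')/\sqrt s$ converges in distribution to $\sqrt{2t(1-t)}\,\xi-z$, where $\xi$ is standard normal. By Fatou's lemma,
\[
\liminf_{s\to\infty}\sqrt s\,q_s\ge2\int_0^1\!\!\int_0^\infty\Pr\big[\sqrt{2t(1-t)}\,\xi>z\big]\,dz\,dt=\frac2{\sqrt\pi}\int_0^1\sqrt{t(1-t)}\,dt=\frac{\sqrt\pi}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\ell=(g-2)/2$, and let $p$ be the least prime that is at least $k$. By the prime number theorem, the graph $G_\ell$ of Lemma~\ref{lem:construction} has $s=(1+o(1))k^\ell$ elements. Take at least $k$ disjoint copies of it, and reveal to the rule the complete order within each copy. This can only help.

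Let $u$ and $v$ lie in different copies. Within a copy, the sorted list of values is independent of the order of the elements. Hence the conditional law of $(X_u,X_v)$ depends only on the numbers of elements that precede $u$ and $v$ in their own copies. These numbers are distributed as in Lemma~\ref{lem:binomial}, with $s-1$ trials. The pair is therefore misordered with probability at least $q_{s-1}$, and at least a $1-1/k$ fraction of all pairs are of this kind.

(b) By fixing its random choices, we may assume that the rule is deterministic. The profile is an acyclic orientation of the neighbour relation on $U$. Such an orientation is determined by its in-degrees, as one sees by repeatedly deleting an element of in-degree zero. So the rule has at most $(d+1)^n\le k^{2n}$ possible outputs.

Let $m=\lfloor n^2/(30k^2)\rfloor$. Counting inversion tables shows that at most $\binom{m+n}{n}\le(\mathrm{e}(1+m/n))^n$ rankings differ from a given one on at most $m$ pairs. We have $1+m/n\le n/(15k^2)$ and $n!\ge(n/\mathrm{e})^n$. Thus the ground truth is this close to some possible output with probability at most $(\mathrm{e}^2/15)^n\le1/2$. Otherwise, at least a $1/(15k^2)$ fraction of the pairs is misordered.

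(c) Fix $u$. All but at most $d+d^2\le k^4$ of the elements $v\ne u$ are neither neighbours of $u$ nor have a neighbour in common with it. For such a $v$, the numbers of neighbours that precede $u$ and $v$ are distributed as in Lemma~\ref{lem:binomial}, with $d$ trials. Borda orders the pair by these numbers, so it errs with probability at least $q_d$. Such pairs form a $1-\bigO(1/k)$ fraction of all pairs.
\end{proof}

\section{Discussion}\label{sec:discussion}
For girth $4$, $6$, and $8$, the worst bundle graphs are, to first order, disjoint unions of very small graphs of that girth. Theorem~\ref{thm:spectral}(b) explains why: up to the term involving $\mu$, only the eigenvalues of $M$ near $1$ can obstruct aggregation. It also settles intermediate cases. Suppose that $G$ has girth at least $6$, that $n\ge30k^2$, and that $G$ has at least two components, each with $s$ elements and with a spectral gap of $M$ bounded below by a constant. Then Theorem~\ref{thm:spectral}(b) and the arguments of Section~\ref{sec:lower} show that the optimal error is $\Theta(s^{-1/2}+k^{-2})$. We do not know the optimal error for every individual graph. In particular, our bounds need not be tight when well-connected clusters are joined by a few bundles.

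We have not determined the leading constant for girth $10$ and above. The factor multiplying $\mu$ in our analysis is very large, so the results do not show that calibrated Borda beats Borda at the bundle sizes used in courses today. It would be useful to know whether a simpler rule, such as the random serial dictatorship of \cite{CKV15}, has error $\bigO(k^{-2})$ on every graph of girth at least $10$.

Finally, like the theorem that they strengthen, our results assume perfect grading. The proof uses this assumption to make each answer a threshold function of the value of the element. We leave open how the optimal worst-case guarantee depends on the girth when graders make mistakes.

\end{document}
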